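# The optimal Lagrangian loss beyond blow-up and its mass quantization in Keller-Segel chemotaxis systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow-based solvers for the Keller-Segel (KS) system minimize a Lagrangian loss over bounded densities, on a time interval chosen before the blow-up time is known. We determine how small this loss can be when the interval $[0,T]$ extends far beyond blow-up. In two dimensions, for mass $M>8\pi$, the optimal loss is $(\gamma(M)+o(1))\log T$, where $\gamma(M)$ is given by a variational problem that does not involve the initial condition. We prove that $\gamma(M)\ge M/2\pi-4$, with equality if and only if $M$ is a multiple of $8\pi$, and that the gap is exponentially small for large $M$. For $M=8\pi k$, the optimal loss is $4(k-1)\log T+O(1)$, and nearly optimal flows split into $k$ aggregates of mass $8\pi$, even from radial data. The lower bound rests on an extension of the logarithmic Hardy-Littlewood-Sobolev inequality to supercritical mass. In three dimensions the optimal loss stays bounded, and it can vanish for every $T$ although the solution blows up.

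**Key words.** Keller-Segel system; Lagrangian loss; blow-up; mass quantization; logarithmic Hardy-Littlewood-Sobolev inequality.

## 1. Introduction

Cells that climb the gradient of a chemical they secrete can gather into dense aggregates. The KS system [15] is the standard model of this process. With the motility and the attraction rate scaled to one, its parabolic-elliptic form on $\mathbb R^d$ is
$$\partial_t\rho=\nabla\cdot(\nabla\rho-\rho\nabla c_\rho),\qquad c_\rho=-\mathcal K*\rho,\qquad \rho(\cdot,0)=\rho^0, \tag{1.1}$$
where $\mathcal K=\frac1{2\pi}\log|x|$ for $d=2$ and $\mathcal K=-\frac1{4\pi|x|}$ for $d=3$. The mass $M=\int\rho$ is conserved. Solutions with finite second moment blow up at a finite time $T^*$ if $d=2$ and $M>8\pi$ [3], or if $d=3$ and the data are concentrated enough [5, 8].

Several neural solvers represent the density by a flow and penalize the difference between its velocity and the velocity that the equation prescribes [4, 16, 21]. The DeepLagrangian method of Feng, Ng and Zhang [10] applies this Lagrangian loss to (1.1) in the blow-up regime. Their network produces a bounded density at all times, and the final time $T$ is an input of their algorithm. Training is therefore still defined for $T>T^*$, when there is no bounded solution to approximate. This leads to the question studied here: *how small can the loss be beyond blow-up, and which patterns make it small?*

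The error estimates in [10, 21] compare the flow with a regular solution, so they do not reach past $T^*$. For other discretizations, Giesselmann and Kwon [12] and Hoffmann and Giesselmann [13] show that a sufficiently small residual certifies existence. Kiselev and Xu [14] prevent blow-up by incompressible stirring, without optimizing its cost. The loss is, up to a constant factor, the control form of the Dawson-Gärtner action [9], so our question also asks for the least quadratic cost of preventing blow-up. To our knowledge this cost has not been computed before.

Two lines of work are close to our proofs. First, Suzuki [22] and Chen, Li and Wang [7] show that collapses of exact planar solutions carry multiples of $8\pi$. The point configurations in our Theorem 4.6 are those that describe blow-up limits and ancient solutions in [7]. We reach them from static profiles whose residual is small only in a weighted $L^2$ norm. Second, Mizoguchi and Winkler [18] and Mao, Liu and Li [17] bound the free energy below in terms of its dissipation, for radial states of the fully parabolic system in a disk. The bound in [17] is logarithmic, with an unspecified coefficient. We need the exact coefficient, on the whole plane and without symmetry.

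Our contributions are the following.

- We extend the logarithmic Hardy-Littlewood-Sobolev (HLS) inequality [2, 6] to every mass $M>8\pi$ by adding the logarithm of the dissipation, with the only possible coefficient (Theorem 4.2).
- We prove that the optimal planar loss is $(\gamma(M)+o(1))\log T$, and that $\gamma(M)=M/2\pi-4$ exactly when $M\in8\pi\mathbb N$ (Theorem 4.5).
- We show that at these masses nearly optimal flows split into equal aggregates, and that radial flows lose a positive multiple of $\log T$ (Theorem 4.6).
- We show that in three dimensions the optimal loss is bounded and can miss a blow-up entirely (Theorem 5.2).

Section 2 defines the optimal loss. Section 3 constructs flows of small loss, and Section 4 proves the planar theorems. Section 5 treats the initial conditions used in [10], including the three-dimensional one. Section 6 concludes.

## 2. Lagrangian framework

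Let $\mathcal P_M$ be the set of bounded nonnegative densities with mass $M$ and finite second moment. For $q\in\mathcal P_M$, the field $\nabla c_q$ is bounded and continuous. Write $\|w\|_q^2=\int q|w|^2$ and
$$\mathcal A[q]=\nabla c_q-\nabla\log q,\qquad \mathcal D(q)=\|\mathcal A[q]\|_q^2,$$
$$\mathcal F(q)=\int q\log q-\frac12\int qc_q,\qquad V(q)=\int|x|^2q.$$
We set $\mathcal D(q)=\infty$ unless $\sqrt q\in H^1$. Narrow convergence means convergence against bounded continuous functions.

A *flow* on $[0,T]$ is a pair $(q,u)$ such that $t\mapsto q_t\in\mathcal P_M$ is narrowly continuous and uniformly bounded, and
$$\partial_tq+\nabla\cdot(qu)=0,\qquad \int_0^T\big(\|u_t\|_{q_t}^2+\mathcal D(q_t)\big)\,dt<\infty.$$
A flow on $[0,\infty)$ is a flow on every $[0,T]$. The networks of [10] with a Gaussian prior define flows in this sense. The residual of a flow is $\epsilon=u-\mathcal A[q]$. For $\rho^0\in\mathcal P_M$, the Lagrangian loss [10, (3.5)] and its optimal value are
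$$\mathcal L_T(q,u)=\frac1M\int_0^T\|\epsilon_t\|_{q_t}^2\,dt,\qquad \Lambda(T)=\inf\{\mathcal L_T(q,u):q_0=\rho^0\}.$$
The exact solution gives $\Lambda(T)=0$ for $T<T^*$.

Along a flow, $\mathcal F$ and $V$ are absolutely continuous, with
$$\frac{d}{dt}\mathcal F(q)=-\int q\,u\cdot\mathcal A[q],\qquad \frac d{dt}V(q)=2\int q\,u\cdot x. \tag{2.1}$$
For the entropy this is the Wasserstein chain rule [1, Chapter 10]. For the interaction energy it follows by mollifying $\mathcal K$.

Until Section 5.2 we take $d=2$ and $M>8\pi$, and put
$$\beta=\frac{M(M-8\pi)}{4\pi}.$$
If $\mathcal D(q)<\infty$ and $X$ is a Lipschitz vector field, integration by parts and the usual symmetrization (see [22]) give
$$\int q\,\mathcal A[q]\cdot X=\int q\,\nabla\cdot X-\frac1{4\pi}\iint\Theta_X(x,z)q(x)q(z)\,dx\,dz, \tag{2.2}$$
where $\Theta_X(x,z)=(X(x)-X(z))\cdot(x-z)/|x-z|^2$. The choice $X=x$ yields
$$\int q\,\mathcal A[q]\cdot x=-\beta. \tag{2.3}$$
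In particular $\mathcal D(q)>0$. For the dilation $q^{(s)}=s^{-2}q(\cdot/s)$ we have
$$\mathcal F(q^{(s)})=\mathcal F(q)+\beta\log s,\qquad \mathcal D(q^{(s)})=s^{-2}\mathcal D(q). \tag{2.4}$$

By (2.1) and (2.3), $\|\epsilon\|_q^2\ge(V'+2\beta)^2/4V\ge2\beta V'/V$. A flow whose second moment grows linearly thus pays at least $2\beta/M=M/2\pi-4$ per unit of $\log t$. We call this number the *virial rate*. The true rate will involve
$$\mathcal R(q)=\Big\|\mathcal A[q]+\frac x2\Big\|_q^2=\mathcal D(q)+\frac14V(q)-\beta,\qquad \kappa(M)=\inf_{q\in\mathcal P_M}\mathcal R(q). \tag{2.5}$$
The functional $\mathcal R$ measures how far $q$ is from being the profile of a self-similar collapse.

## 3. Methodology

We first rewrite the loss in expanding variables. We then build two families of profiles on which $\mathcal R$ is small.

### 3.1. The loss in similarity variables

Set
$$\tau=\log(1+t),\qquad \hat q_\tau(y)=e^\tau q_t(e^{\tau/2}y),\qquad \hat u_\tau(y)=e^{\tau/2}u_t(e^{\tau/2}y)-\frac y2.$$
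The pair $(\hat q,\hat u)$ is a flow in the time $\tau$ if and only if $(q,u)$ is a flow, and
$$\|\epsilon\|_q^2\,dt=\Big\|\hat u+\frac y2-\mathcal A[\hat q]\Big\|_{\hat q}^2\,d\tau. \tag{3.1}$$
Expanding the square and using (2.1) and (2.3), we obtain
$$\Big\|\hat u+\frac y2-\mathcal A[\hat q]\Big\|_{\hat q}^2=2\beta+\mathcal R(\hat q)+\|\hat u\|_{\hat q}^2+\frac d{d\tau}\Big(2\mathcal F(\hat q)+\frac12V(\hat q)\Big). \tag{3.2}$$
Holding a profile $P$ fixed in these variables therefore costs $2\beta+\mathcal R(P)$ per unit of $\tau$. The next lemma shows that every such profile can be reached.

**Lemma 3.1.** *Let $d\in\{2,3\}$ and $\rho^0,P\in\mathcal P_M$, with $\mathcal D(P)<\infty$. There is a flow on $[0,1]$ from $\rho^0$ to $P$.*

*Proof.* First run the heat equation, with $u=-\nabla\log q$. The time integral of the Fisher information $\|\nabla\log q\|_q^2$ equals the decrease in entropy, so this is a flow. It reaches a density $P'$ with finite Fisher information.

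Next take independent random variables $Z_0\sim P'/M$ and $Z_1\sim P/M$. Let $q_s/M$ be the density of $Z_s=(1-s)Z_0+sZ_1$, and let $u_s(x)=\mathbb E[Z_1-Z_0\mid Z_s=x]$. The continuity equation holds, and $\|u_s\|_{q_s}^2\le M\,\mathbb E|Z_1-Z_0|^2$. One of $s$ and $1-s$ is at least $1/2$, and convolution with a probability measure increases neither the supremum nor the Fisher information. Both are therefore bounded uniformly in $s$. Concatenate the two flows and rescale time. ∎

### 3.2. Polygons of bubbles

For $k\ge2$, let $\mathcal S_k$ be the set of measures $8\pi\sum_{j=1}^k\delta_{a_j}$ whose points are distinct and satisfy
$$a_j=8\sum_{l\ne j}\frac{a_j-a_l}{|a_j-a_l|^2},\qquad j=1,\dots,k. \tag{3.3}$$
Identifying $\mathbb R^2$ with $\mathbb C$, the polygon $a_j=2\sqrt{k-1}\,e^{2\pi ij/k}$ solves (3.3).

**Lemma 3.2.** *Let $M=8\pi k$ with $k\ge2$. There is a flow $(P_\tau,w_\tau)$ on $[0,\infty)$ such that*
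$$\mathcal R(P_\tau)+\|w_\tau\|_{P_\tau}^2\le C_ke^{-\tau}.$$

*Proof.* Take the polygon above, and let $\delta$ be smaller than half the least distance between its vertices. Choose a smooth function $g$ on $[0,\delta)$ with $g'>0$ on $(0,\delta)$, with $g=r^2$ near $0$, and with $g=(\delta-r)^{-3}$ near $\delta$. For $\lambda=e^{-\tau}$, define the radial density
$$U_\tau(r)=\frac{4\lambda^2g'(r)}{r(\lambda^2+g(r))^2}\quad(r<\delta),\qquad U_\tau(r)=0\quad(r\ge\delta).$$
Its mass in $B_r$ is $8\pi g/(\lambda^2+g)$, so its total mass is $8\pi$.

Where $g=r^2$, it equals the stationary bubble $8\lambda^2/(\lambda^2+r^2)^2$, and $\mathcal A[U_\tau]=0$. On the rest of $B_\delta$ we have $U_\tau\le C\lambda^2(\delta-r)^2$ and $|\mathcal A[U_\tau]|\le C/(\delta-r)$. Hence
$$\mathcal D(U_\tau)\le C\lambda^2,\qquad V(U_\tau)\le C\lambda^2\log(2/\lambda)\le C\lambda.$$
The mass in $B_r$ is a function of $e^{2\tau}g(r)$, so $U_\tau$ is transported by the radial velocity $-2g/g'$. This velocity is bounded by $Cr$.

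Let $P_\tau=\sum_jU_\tau(\cdot-a_j)$, with the translated velocities. Then $\|w_\tau\|^2_{P_\tau}\le CV(U_\tau)$. By Newton's theorem, on $B_\delta(a_j)$,
$$\mathcal A[P_\tau]+\frac x2=\mathcal A[U_\tau](x-a_j)+\frac x2-4\sum_{l\ne j}\frac{x-a_l}{|x-a_l|^2}.$$
The sum of the last two terms is Lipschitz on this disk, and it vanishes at $a_j$ by (3.3). Thus $\mathcal R(P_\tau)\le C(\mathcal D(U_\tau)+V(U_\tau))\le C\lambda$. ∎

### 3.3. Rings

At a large mass, whether or not it is a multiple of $8\pi$, a thin ring is almost a self-similar profile.

**Lemma 3.3.** *There are $c,C>0$ such that $\kappa(M)\le Ce^{-cM}$ for all large $M$.*

*Proof.* For large $b$, solve
$$(rW')'=r(1-e^W),\qquad W(0)=-b,\qquad W'(0)=0.$$
Put $\mathcal E=\frac12W'^2+e^W-W$. Then $\mathcal E'=-W'^2/r\le0$ and $(r^2\mathcal E)'=2r(e^W-W)>0$. The first relation gives global existence, $|W'|\le L:=\sqrt{2(b+1)}$ and $e^W\le3b$. Since $W\le-b+r^2/4$, we have $\mathcal E(\sqrt b)\ge3b/4$. The second relation then gives
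$$\mathcal E\ge c_1b\quad\text{on }[\sqrt b,9L], \tag{3.4}$$
with an absolute constant $c_1>0$.

On an interval where $W\le-1$ we have $(rW')'\ge r/2$. Since $|W'|\le L$, such an interval has length at most $4L$. Hence $W$ increases to $-1$ at some $r_0\in[\sqrt b,4L]$.

Consider the interval starting at $r_0$ on which $W>-1$, intersected with $[r_0,r_0+1]$. By (3.4), at each of its points either $W'^2\ge c_1b/2$ or $e^W\ge c_1b/2$. Every critical point there is a nondegenerate maximum, so there is at most one, and the total variation of $W$ is $O(\log b)$. The first alternative thus holds on a set of length $O(b^{-1/2}\log b)$. The second holds on a set of length $O(b^{-1/2})$, because
$$\int_0^rse^W\,ds=\frac{r^2}2-rW'=O(b).$$
So $W$ returns to $-1$ before $r_0+1$. It then reaches a nondegenerate minimum at some $r_1\le9L$, and $W(r_1)\le1-c_1b$ by (3.4). The point $r_1$ is the second positive zero of $W'$. Both zeros are simple, so $r_1$ is continuous in $b$.

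On $[r_1-1,r_1]$ the equation gives $-W'\le2$, and hence $e^W\le Ce^{-c_1b}$. Let $\zeta=\min\{1,(r_1-r)_+\}$ and $P=\zeta^2e^W$. Let $\eta(r)$ be the mass of $e^W-P$ in $B_r$. By Newton's theorem and the equation for $W$,
$$\mathcal A[P]+\frac x2=\Big(\frac{\eta(r)}{2\pi r}-\frac{2\zeta'}{\zeta}\Big)\frac xr\quad\text{in }B_{r_1}.$$
This vanishes for $r<r_1-1$, so $\mathcal R(P)\le C\sqrt b\,e^{-c_1b}$. The mass of $P$ is $\pi r_1^2-\eta(r_1)$. It is continuous in $b$ and comparable to $b$, so it takes every large value. ∎

## 4. Theoretical analysis

To turn (3.2) into a lower bound we must control its last term, although $\mathcal F$ is unbounded below when $M>8\pi$. We show that a very negative free energy forces a large dissipation, which the flow has to pay for later.

For $y\in\mathbb R^2$ and $r>0$, let
$$p(x)=\frac{r^2}{r^2+|x-y|^2},\qquad m(y,r)=\int pq,\qquad n(y,r)=\int p(1-p)q.$$
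Since $r\partial_rp=2p(1-p)$, the function $m$ increases from $0$ to $M$ as $r$ runs over $(0,\infty)$, and
$$r\partial_rm=2n,\qquad|r\partial_rn|\le2n. \tag{4.1}$$

**Lemma 4.1.** *For all $q\in\mathcal P_M$, $y\in\mathbb R^2$ and $r>0$,*
$$|m(m-8\pi)|\le3M\big(n+r^2\mathcal D(q)\big).$$

*Proof.* By translation and scaling, take $y=0$ and $r=1$. Let $X=xp$. Then $\nabla\cdot X=2p^2$, $|X|^2=p(1-p)$, and
$$X(x)-X(z)=p(x)p(z)\big(x-z+|z|^2x-|x|^2z\big).$$
The vector $|z|^2x-|x|^2z$ has length $|x||z||x-z|$. Therefore
$$|\Theta_X(x,z)-p(x)p(z)|\le|X(x)||X(z)|.$$
We have $\int q\,\nabla\cdot X=2(m-n)$ and $(\int q|X|)^2\le Mn$. So (2.2) gives
$$|m^2-8\pi m|\le(8\pi+M)n+4\pi\sqrt{n\mathcal D}\le(10\pi+M)n+2\pi\mathcal D.\qquad∎$$

**Theorem 4.2** (supercritical logarithmic HLS inequality). *For every $M>8\pi$ there is a constant $C_M$ such that*
$$2\mathcal F(q)+\frac{M(M-8\pi)}{4\pi}\log\mathcal D(q)\ge-C_M\qquad\text{for all }q\in\mathcal P_M.$$

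By (2.4), no other coefficient of $\log\mathcal D$ is possible. Step 1 below is a nonradial form of the mass excess estimate in [17, 18]. The use of the mass as an integration variable in Step 2 has a counterpart in [17, Lemma 2.1].

*Proof.* By (2.4) we may assume $\mathcal D(q)=1$. Constants depend only on $M$.

*Step 1: the mass in excess of $8\pi$.* Fix $y$ and put $h(r)=n(y,r)+r^2$. Lemma 4.1 and (4.1) give
$$|m(m-8\pi)|\le3Mh,\qquad\int_0^1h\,\frac{dr}r\le\frac{M+1}2. \tag{4.2}$$
Consequently,
$$\int_0^1(m(y,r)-8\pi)_+\frac{dr}r\le C. \tag{4.3}$$

*Step 2: the mass cannot be spread over many scales.* We claim that
$$J(y):=\int_{|x-y|<1}q(x)\log\Big(1+\frac1{q(x)|x-y|^2}\Big)dx\le C. \tag{4.4}$$
For $g,h>0$ we have $1+1/g\le(1+1/h)(1+h/g)$, and hence
$$g\log(1+1/g)\le g\log(1+1/h)+h.$$
Apply this with $g=q(x)|x-y|^2$ and $h=h(|x-y|)$, and divide by $|x-y|^2$. With $H=\log(1+1/h)$, we obtain
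$$J(y)\le\int q(x)H(|x-y|)\,dx+2\pi\int_0^1h\,\frac{dr}r.$$

By (4.1), $|rH'(r)|\le2$. For fixed $x\neq y$, the measure $\partial_rp\,dr$ is a probability measure on $(0,\infty)$, under which $|\log(r/|x-y|)|$ has mean $\log2$. Therefore
$$H(|x-y|)\le\int_0^\infty H(r)\,\partial_rp\,dr+2\log2.$$
Integrate against $q$, use (4.2), and take $m$ as the variable of integration:
$$\int q(x)H(|x-y|)\,dx\le\int_0^M\log\Big(1+\frac{3M}{|m(m-8\pi)|}\Big)dm+2M\log2.$$
The right side is finite, which proves (4.4).

*Step 3: the free energy.* Define
$$N(x,R)=\int\log\Big(1+\frac{R^2}{|x-y|^2}\Big)q(y)\,dy=2\int_0^Rm(x,r)\frac{dr}r,$$
$$Q=\iint\log(1+|x-y|^2)\,q(x)q(y)\,dx\,dy.$$
Then
$$\mathcal F(q)=\int q\log q+\frac Q{8\pi}-\frac1{8\pi}\int q(x)N(x,1)\,dx.$$
Put $R(x)=\min\{1,q(x)^{-1/2}\}$. By (4.3),
$$N(x,1)\le N(x,R(x))+8\pi\log_+q(x)+C.$$
By Fubini's theorem and (4.4),
$$\int q(x)N(x,R(x))\,dx\le M\Big(\sup_yJ(y)+M\log2\Big)\le C.$$
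The positive part of the entropy cancels, and we are left with
$$\mathcal F(q)\ge\frac Q{8\pi}-\int q\log_+\frac1q-C.$$

Finally let $\omega=(1+|x-y|^2)^{-M/8\pi}\le1$, which is integrable in $x$ because $M>8\pi$. We have $q\log_+(1/q)\le q\log(1/\omega)+\omega$. Integrating in $x$ and averaging in $y$ against $q/M$ gives $\int q\log_+(1/q)\le Q/8\pi+C$. Hence $\mathcal F(q)\ge-C$. ∎

**Lemma 4.3.** *For every flow on $[0,T]$ with $T\ge2$,*
$$M\mathcal L_T\ge2\beta\log T+\int_0^{\log(1+T/2)}\big(\mathcal R(\hat q_\tau)+\|\hat u_\tau\|_{\hat q_\tau}^2\big)d\tau-2\mathcal F(q_0)-\frac12V(q_0)-C,$$
*where $C$ depends only on $M$.*

*Proof.* Let
$$G(t)=2\mathcal F(q_t)+\int_t^T\|\epsilon_s\|_{q_s}^2\,ds.$$
By (2.1), Theorem 4.2 and $G\ge2\mathcal F$,
$$G'=-\|u\|_q^2-\mathcal D(q)\le-e^{-(G+C_M)/\beta}.$$
The positive function $\beta e^{(G+C_M)/\beta}$ thus has derivative at most $-1$ on $[0,T]$. Its value at $T/2$ must be at least $T/2$, so
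$$2\mathcal F(q_{T/2})+\int_{T/2}^T\|\epsilon\|_q^2\,dt\ge\beta\log T-C. \tag{4.5}$$

Let $\tau_1=\log(1+T/2)$. By (2.4), $2\mathcal F(\hat q_{\tau_1})=2\mathcal F(q_{T/2})-\beta\tau_1$. Integrating (3.2) and using (3.1), we get
$$\int_0^{T/2}\|\epsilon\|_q^2\,dt\ge\beta\tau_1+\int_0^{\tau_1}\big(\mathcal R(\hat q)+\|\hat u\|_{\hat q}^2\big)d\tau+2\mathcal F(q_{T/2})-2\mathcal F(q_0)-\frac12V(q_0).$$
Adding this to (4.5) cancels $\mathcal F(q_{T/2})$ and proves the lemma. ∎

The last lemma identifies the masses at which $\mathcal R$ can be made arbitrarily small.

**Lemma 4.4.** *Suppose that $q_j\in\mathcal P_{M_j}$, $M_j\to M>8\pi$ and $\mathcal R(q_j)\to0$. Then $M=8\pi k$ for an integer $k\ge2$, and a subsequence of $q_j$ converges narrowly to an element of $\mathcal S_k$.*

*Proof.* By (2.5), $\mathcal D(q_j)$ and $V(q_j)$ are bounded. A subsequence converges narrowly to a measure $\nu$ with mass $M$ and finite second moment. In Lemma 4.1, let $j\to\infty$ and then $r\to0$. This shows that every atom of $\nu$ has mass $8\pi$. Let $S$ be the finite set of atoms.

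*Step 1: compactness away from $S$.* A point outside $S$ is the center of a disk on which $q_j$ has mass at most $\pi/2$ for large $j$. Let $0\le\zeta\le1$ be a smooth cutoff supported in this disk. Write $q=q_j$ and $I=\int\zeta^2|\nabla q|^2/q$. Since $-\Delta c_q=q$,
$$\begin{aligned}\mathcal D(q)\ge\int\zeta^2q|\mathcal A[q]|^2&=I-2\int\zeta^2q^2+\int\zeta^2q|\nabla c_q|^2+4\int\zeta q\,\nabla\zeta\cdot\nabla c_q\\&\ge I-2\int\zeta^2q^2-4\int q|\nabla\zeta|^2.\end{aligned}$$
The isoperimetric Sobolev inequality and the Cauchy-Schwarz inequality give
$$4\pi\int\zeta^2q^2\le\Big(\int|\nabla(\zeta q)|\Big)^2\le\pi I+C.$$
Hence $I$ is bounded, and $\sqrt{q_j}$ is bounded in $H^1_{\rm loc}(\mathbb R^2\setminus S)$. On $\mathbb R^2\setminus S$, therefore, $\nu$ has a density $f$, and $q_j\to f$ in $L^s_{\rm loc}$ for every finite $s$. Together with narrow convergence, this implies that $c_\nu$ is $C^1$ there and that $\nabla c_{q_j}\to\nabla c_\nu$ locally uniformly.

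*Step 2: the diffuse part vanishes.* We have
$$\big\|\nabla q_j-q_j(\nabla c_{q_j}+x/2)\big\|_{L^1}\le\sqrt{M_j\mathcal R(q_j)}\to0.$$
Thus $\nabla f=f\,\nabla(c_\nu+|x|^2/4)$ on the connected set $\mathbb R^2\setminus S$. It follows that $f=Ke^{c_\nu+|x|^2/4}$ for a constant $K\ge0$. But $c_\nu\ge-\frac M{2\pi}\log(1+|x|)-C$ and $f$ is integrable, so $K=0$. Hence $\nu=8\pi\sum_{l=1}^k\delta_{a_l}$ and $M=8\pi k$.

*Step 3: the positions.* Choose a smooth compactly supported field $X$ that equals a constant vector $\xi$ near $a_l$ and vanishes near the other atoms. The kernel $\Theta_X$ is bounded, and it is continuous at every point of $S\times S$. By (2.2),
$$0=\lim_j\int q_j\Big(\mathcal A[q_j]+\frac x2\Big)\cdot X=4\pi\,\xi\cdot a_l-32\pi\sum_{i\ne l}\xi\cdot\frac{a_l-a_i}{|a_l-a_i|^2}.$$
This is (3.3). ∎

We can now prove the main results.

**Theorem 4.5** (logarithmic law and quantization). *Let $d=2$, $M>8\pi$ and $\rho^0\in\mathcal P_M$. Then*
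$$\lim_{T\to\infty}\frac{\Lambda(T)}{\log T}=\gamma(M):=\frac M{2\pi}-4+\frac{\kappa(M)}M.$$
*Moreover:*

1. *$\Lambda(T)\ge\gamma(M)\log T-C$ for $T\ge2$, where $C$ depends on $\rho^0$.*
2. *$\kappa(M)=0$ if and only if $M\in8\pi\mathbb N$. For large $M$, $\kappa(M)\le Ce^{-cM}$.*
3. *If $M=8\pi k$, then $\Lambda(T)=4(k-1)\log T+O(1)$. A single flow on $[0,\infty)$ attains this value, up to $O(1)$, for all $T\geq2$.*

*Proof.* Statement 1 follows from Lemma 4.3 and $\mathcal R\ge\kappa(M)$.

For the upper bound, take $P\in\mathcal P_M$ with $\mathcal R(P)<\infty$. By Lemma 3.1, let $\hat q$ go from $\rho^0$ to $P$ during $0\le\tau\le1$, and then hold it fixed. By (3.1) and (3.2),
$$M\Lambda(T)\le C_P+(2\beta+\mathcal R(P))\log(1+T).$$
Dividing by $\log T$, letting $T\to\infty$ and minimizing over $P$ gives the limit.

Statement 2 combines Lemmas 3.2, 3.3 and 4.4.

For statement 3, join $\rho^0$ to $P_0$ during $0\le\tau\le1$ and continue with $\hat q_\tau=P_{\tau-1}$ from Lemma 3.2. By (2.3), $\|y/2-\mathcal A[P]\|_P^2=2\beta+\mathcal R(P)$ for every profile $P$. The triangle inequality therefore bounds the integrand in (3.1) by $2\beta+Ce^{-\tau/2}$ for $\tau\ge1$. Hence $M\mathcal L_T\le2\beta\log(1+T)+C$, and $2\beta/M=4(k-1)$. ∎

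**Theorem 4.6** (splitting). *Let $k\ge2$. In statements 1 and 2, assume $M=8\pi k$ and $q_0=\rho^0$.*

1. *Let $\mathcal U$ be a narrowly open set containing $\mathcal S_k$. There is $C=C(\mathcal U,\rho^0)$ such that every flow on $[0,T]$, $T\ge2$, satisfies*
$$\big|\{0\le\tau\le\log(1+T/2):\hat q_\tau\notin\mathcal U\}\big|\le C\big(1+\mathcal L_T-\Lambda(T)\big).$$
2. *If a flow on $[0,\infty)$ has $\sup_T(\mathcal L_T-\Lambda(T))<\infty$, then every sequence $\tau_j\to\infty$ has a subsequence along which $\hat q_{\tau_j}$ converges narrowly to an element of $\mathcal S_k$.*
3. *There is $\eta_k>0$ such that, if $|M-8\pi k|<\eta_k$, every flow with radial densities satisfies*
$$\mathcal L_T\ge(\gamma(M)+\eta_k)\log T-C(q_0)\qquad\text{for }T\ge2.$$

*Proof.* For $M=8\pi k$, Lemma 4.3 and Theorem 4.5(3) give
$$\int_0^{\log(1+T/2)}\big(\mathcal R(\hat q)+\|\hat u\|_{\hat q}^2\big)d\tau\le M\big(\mathcal L_T-\Lambda(T)\big)+C. \tag{4.6}$$
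By Lemma 4.4, $\mathcal R$ has a positive lower bound on $\mathcal P_M\setminus\mathcal U$. This proves statement 1.

In statement 2, (4.6) shows that $\mathcal R(\hat q)+\|\hat u\|_{\hat q}^2$ is integrable on $(0,\infty)$. Choose $\sigma_j\in[\tau_j,\tau_j+1]$ with $\mathcal R(\hat q_{\sigma_j})\to0$. The Wasserstein distance between $\hat q_{\tau_j}$ and $\hat q_{\sigma_j}$ is at most $\int_{\tau_j}^{\tau_j+1}\|\hat u\|_{\hat q}\,d\tau$, which tends to zero. Now apply Lemma 4.4.

No element of $\mathcal S_k$ is radial. By Lemma 4.4, $\mathcal R$ therefore has a positive lower bound on radial densities with mass near $8\pi k$. On the other hand, $\mathcal R(\theta P_\tau)$ is continuous in $\theta>0$ for each fixed $\tau$, so Lemma 3.2 gives $\kappa(M)\to0$ as $M\to8\pi k$. Statement 3 now follows from Lemma 4.3. ∎

## 5. Test problems

We apply the theory to the advection-free initial conditions of [10]. The statements concern the exact loss and long horizons. They are not claims about the computations in [10], which use short horizons and a regularized kernel.

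### 5.1. Two dimensions

*A uniform disk of mass $16\pi$.* Here $\Lambda(T)=4\log T+O(1)$. For $k=2$, equation (3.3) forces $a_2=-a_1$ and $|a_1|=2$. A flow that is optimal up to a constant must therefore separate into two equal aggregates at a distance asymptotic to $4\sqrt t$. The exact solution, by contrast, is radial and collapses at the origin.

*Two disks of mass $7\pi$.* The total mass is not a multiple of $8\pi$, so $\gamma(14\pi)$ is strictly larger than the virial rate $3$.

*Two disks of mass $12\pi$.* Here $\Lambda(T)=8\log T+O(1)$. Nearly optimal flows rearrange the two groups of cells into three aggregates.

### 5.2. Three dimensions

We use the following standard facts for $d=3$ (see [5, 8]).

- Each $\rho^0\in\mathcal P_M$ has a unique maximal solution that is bounded on every $[0,T]$ with $T<T^*$. It is smooth and positive for $t>0$, and it depends continuously on $\rho^0$ in $L^1\cap L^\infty$.
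- This solution is a flow with zero loss, and it satisfies $\mathcal F'=-\mathcal D$ and $V'=6M-\int\rho c_\rho$.
- There is $\varepsilon_0>0$ such that $T^*=\infty$ if $\|\rho^0\|_{3/2}<\varepsilon_0$, and $T^*<\infty$ if $V(\rho^0)<\varepsilon_0M^3$.

**Lemma 5.1.** *If $d=3$, $\rho^0\in\mathcal P_M$ is radial and $T^*=\infty$, then $\inf_{t>0}\|\rho_t\|_{3/2}=0$.*

*Proof.* Suppose first that $\mathcal D(\rho_t)\ge\delta>0$ for all $t>0$. Then $\mathcal F(\rho_t)\le\mathcal F(\rho^0)-\delta t$. Since $V\le V(\rho^0)+6Mt$, the entropy is at least $-C\log(2+t)$. Hence
$$\int\rho c_\rho=2\int\rho\log\rho-2\mathcal F\ge2\delta t-C\log(2+t),$$
and $V$ becomes negative. This is impossible, so $\inf_t\mathcal D(\rho_t)=0$.

Now let $q=\rho_t$ have small dissipation $\mathcal D$, with $M\mathcal D\le1$. Let $m(r)$ be its mass in $B_r$, and put $\vartheta=m/4\pi r$. Then $c_q(r)=\int_r^\infty\vartheta(s)\,ds/s$. The field $X=x\min\{1,r^3/|x|^3\}$ has divergence $3\cdot\mathbf 1_{B_r}$ and satisfies $|X|\le r$. Therefore
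$$-r\sqrt{M\mathcal D}\le\int q\,\mathcal A[q]\cdot X\le3m-\frac{m^2}{8\pi r}.$$
This gives $2\pi\vartheta(\vartheta-6)\le1$, so $\vartheta<7$ everywhere.

Since $c_q\ge0$, the radial function $f=(qe^{-c_q})^{1/2}$ satisfies $4\int|\nabla f|^2\le\mathcal D$. Also $f(r)^2\le(4\pi r)^{-1}\int|\nabla f|^2$. Hence
$$q(r)\le\frac{\mathcal D\,e^{c_q(r)}}{16\pi r}. \tag{5.1}$$
If $\vartheta\le1/2$ on $[r,\infty)$, then
$$c_q(r)\le\frac M{4\pi}+\frac12\log_+\frac1r. \tag{5.2}$$

Suppose that $\vartheta$ takes the value $1/2$, and let $r_1\le M/2\pi$ be the largest radius where it does. By (5.2) and $\vartheta<7$, we have $e^{c_q}\le Cr_1^{-1/2}$ on $[r_1/28,r_1]$. By (5.1), this shell has mass at most $C\mathcal Dr_1^{3/2}$, which is at most $\pi r_1$ when $\mathcal D$ is small. Since $m(r_1)=2\pi r_1$, we get $\vartheta(r_1/28)\ge7$, a contradiction.

Thus $\vartheta<1/2$ everywhere. Then (5.1) and (5.2) give $q\le C\mathcal D\max\{r^{-3/2},1\}$, and so $\int q^{3/2}\le C\mathcal D^{1/2}$. ∎

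The threshold argument below follows an idea from the semilinear heat equation [11, 20], where borderline solutions arise as limits of global ones.

**Theorem 5.2.** *Let $d=3$. For every $\rho^0\in\mathcal P_M$, $\sup_T\Lambda(T)<\infty$. Moreover, there is $M_*\in(0,\infty)$ such that the uniform unit ball of mass $M_*$ has $T^*<\infty$ and yet $\Lambda(T)=0$ for every $T$.*

*Proof.* By Lemma 3.1, we can join $\rho^0$ to a Gaussian of mass $M$ so wide that its $L^{3/2}$ norm is below $\varepsilon_0$. Following the exact solution from there costs nothing. This proves the first statement.

Let $M_*$ be the infimum of the masses for which the uniform unit ball blows up. By the facts above, $0<M_*<\infty$. Lemma 5.1, continuous dependence and the small-data criterion show that the set of masses with a global solution is open. Hence the datum $\rho^0$ of mass $M_*$ blows up.

For $1/2<\theta<1$, the solution $\rho^\theta$ with datum $\theta\rho^0$ is global. So is
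$$\sigma(x,t)=\theta^2\rho^\theta(\theta x,\theta^2t),$$
which has mass $M_*$ and initial value $\theta^3\rho^0(\theta x)$. Let $t_0=1/(2\|\rho^0\|_\infty)$. Let $\ell(t)$ increase linearly from $\theta$ to $1$ on $[0,t_0]$ and equal $1$ afterwards. Then $q_t=\ell^{-3}\sigma(\cdot/\ell,t)$ starts from $\rho^0$. It is transported by the velocity $\ell'z+\ell\mathcal A[\sigma](z)$, where $z=x/\ell$, and its residual is
$$\ell'z+(\ell-\ell^{-2})\nabla c_\sigma(z)-(\ell-\ell^{-1})\nabla\log\sigma(z).$$
This vanishes for $t>t_0$.

On $[0,t_0]$, the maximum principle gives $\sigma\le2\|\rho^0\|_\infty$, so $\nabla c_\sigma$ and $V(\sigma)$ are bounded uniformly in $\theta$. The identity
$$\frac d{dt}\int\sigma\log\sigma=-\|\nabla\log\sigma\|_\sigma^2+\int\sigma^2$$
gives a uniform bound on $\int_0^{t_0}\|\nabla\log\sigma\|_\sigma^2\,dt$. Thus $\mathcal L_T\le C(1-\theta)^2$ for every $T$. Letting $\theta\to1$ completes the proof. ∎

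## 6. Conclusion

In the plane, keeping a supercritical KS density bounded until time $T$ requires a Lagrangian loss of $(\gamma(M)+o(1))\log T$. The virial rate is attained exactly at the multiples of $8\pi$, where the optimal pattern consists of equal aggregates moving apart. This pattern is produced by the loss and is not a continuation of the exact solution; in particular it is unrelated to the multiple collapses described in [19]. In three dimensions, even a vanishing optimal loss does not rule out blow-up.

The lower bounds apply to any network that defines a flow. We do not claim that a given architecture attains the upper bounds. When $M\notin8\pi\mathbb N$, we have no closed form for $\kappa(M)$, and the remainder in the upper bound is only $o(\log T)$. Sharpening these two points and including advection are natural next steps.

## References

[1] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

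[2] W. Beckner, *Sharp Sobolev inequalities on the sphere and the Moser-Trudinger inequality*, Ann. of Math., 138 (1993).

[3] A. Blanchet, J. Dolbeault, and B. Perthame, *Two-dimensional Keller-Segel model: optimal critical mass and qualitative properties of the solutions*, Electron. J. Differential Equations, 2006, No. 44.

[4] N. M. Boffi and E. Vanden-Eijnden, *Probability flow solution of the Fokker-Planck equation*, Mach. Learn. Sci. Technol., 4 (2023).

[5] V. Calvez, L. Corrias, and M. A. Ebde, *Blow-up, concentration phenomenon and global existence for the Keller-Segel model in high dimension*, Comm. Partial Differential Equations, 37 (2012).

[6] E. Carlen and M. Loss, *Competing symmetries, the logarithmic HLS inequality and Onofri's inequality on $S^n$*, Geom. Funct. Anal., 2 (1992).

[7] H. Chen, J.-M. Li, and K. Wang, *Blow up analysis for Keller-Segel system*, arXiv:2210.12299.

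[8] L. Corrias, B. Perthame, and H. Zaag, *Global solutions of some chemotaxis and angiogenesis systems in high space dimensions*, Milan J. Math., 72 (2004).

[9] D. A. Dawson and J. Gärtner, *Large deviations from the McKean-Vlasov limit for weakly interacting diffusions*, Stochastics, 20 (1987).

[10] Y. Feng, M. K. Ng, and Z. Zhang, *A DeepLagrangian method for learning and generating aggregation patterns in multi-dimensional Keller-Segel chemotaxis systems*, arXiv:2510.14297.

[11] V. A. Galaktionov and J. L. Vázquez, *Continuation of blowup solutions of nonlinear heat equations in several space dimensions*, Comm. Pure Appl. Math., 50 (1997).

[12] J. Giesselmann and K. Kwon, *A posteriori error control for a discontinuous Galerkin approximation of a Keller-Segel model*, arXiv:2309.09036.

[13] M. Hoffmann and J. Giesselmann, *A posteriori existence for the Keller-Segel model via a finite volume - finite element scheme*, arXiv:2509.17710.

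[14] A. Kiselev and X. Xu, *Suppression of chemotactic explosion by mixing*, Arch. Ration. Mech. Anal., 222 (2016).

[15] E. F. Keller and L. A. Segel, *Initiation of slime mold aggregation viewed as an instability*, J. Theoret. Biol., 26 (1970).

[16] Q. Li and H. Liu, *Variational neural transport for aggregation-diffusion equations*, arXiv:2610.12745.

[17] X. Mao, M. Liu, and Y. Li, *Logarithmic energy-dissipation estimates for radial chemotaxis systems in critical dimensions*, arXiv:2611.37285.

[18] N. Mizoguchi and M. Winkler, *Blow-up in the two-dimensional parabolic Keller-Segel system*, preprint, 2014.

[19] Y. Seki, Y. Sugiyama, and J. J. L. Velázquez, *Multiple peak aggregations for the Keller-Segel system*, Nonlinearity, 26 (2013).

[20] W.-M. Ni, P. E. Sacks, and J. Tavantzis, *On the asymptotic behavior of solutions of certain quasilinear parabolic equations*, J. Differential Equations, 54 (1984).

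[21] Z. Shen and Z. Wang, *Entropy-dissipation informed neural network for McKean-Vlasov type PDEs*, arXiv:2303.11205.

[22] T. Suzuki, *Free Energy and Self-Interacting Particles*, Birkhäuser, 2005.
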